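\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\CO}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\mf}{\mathfrak{m}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CL}{\mathcal{L}}
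\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\tilde{\mathbf{w}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\toP}{\stackrel{\PP}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fl}{fl}

\title{Gaussian equivalence for trained CNNs with finitely many channels\\ and receptive fields of any diverging size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit of gradient descent for deep nonlinear convolutional networks whose number of channels is fixed, possibly equal to one, while the images and the receptive fields grow. The receptive fields may grow at arbitrary, layer-dependent rates, and the initial weights need only a finite variance. For stationary data and any fixed number of steps, the activations, the filters, and the training and test risks are described by an explicit Gaussian recursion that alternates between space and frequency. The filters move by order one. If the receptive fields are small compared with the image, there is no generalization gap and one training image is as good as any fixed number. The theorem also covers the regime in which the number of parameters is proportional to the number of labels.
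\end{abstract}

\noindent\textbf{Keywords:} convolutional neural network; Gaussian equivalence; gradient descent; weight sharing; non-Gaussian weights.

\noindent\textbf{MSC2020:} Primary 60F05; 60G60. Secondary 68T07.

\bigskip

Most limit theorems for convolutional neural networks (CNNs) let the number of channels diverge. At initialization the limit is a Gaussian process \cite{GRA,Novak}. Bassetti and De Palma \cite{BDP} prove this at the functional level, for general patch operators and for weights with finitely many moments. Tensor programs follow the same limit through training \cite{Yang3,GY,YL}. In all these results a convolution is treated as a fixed number of large matrices with independent entries.

This limit loses much of what is specific to convolutions. Without pooling, the limiting process is the same whether or not the weights are shared \cite{Novak}. That observation has motivated the study of regimes in which the data grow with the network. There one has statistical mechanics predictions for nonlinear CNNs \cite{Aiudi} and theorems for linear ones \cite{BGIPR,Ridge}. Equations for online learning in a shallow convolutional model are derived in \cite{MW}.

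The normalization $1/\sqrt{M_\ell C_\ell}$ of a convolutional layer suggests a second limit, in which the size $M_\ell$ of the receptive field diverges and the number $C_\ell$ of channels is fixed. It is natural for large-kernel and long-convolution architectures \cite{Ding,Fu}. Borovykh \cite{Bor} considered it at initialization, with a proof for the first layer and simulations for the others. The difficulty is that a layer acting on $N$ pixels is an $N\times N$ matrix containing at most $O(N)$ independent variables. Training then makes these variables depend on the data.

We solve this limit for trained networks. Theorem~\ref{thm:train} treats any fixed depth, number of channels and number of gradient steps. It follows from Theorem~\ref{thm:master}, which gives the limit of every computation built from patch operators, convolutions, correlations and restrictions to receptive fields. A patch operator acts exactly in space and creates a new Gaussian variable in frequency. A convolution acts exactly in frequency and creates a new Gaussian field in space. A receptive field couples nearby frequencies, on a scale inverse to its diameter. The dynamics therefore does not split into independent Fourier modes, and the limit has one local frequency variable for each scale in the network.

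The proof is an induction over the steps of the computation. Moment bounds come from Schatten norms of Jacobians. Gaussianity comes from a lemma on Wiener chaos, which is applied in space and in frequency in turn. Section~\ref{sec:setup} contains the model and the results, and Section~\ref{sec:proofs} the proofs.

\section{Convolutional networks, training and Gaussian equivalence}\label{sec:setup}

Fix $d\ge1$. The pixels form the torus $\Lambda=(\ZZ/n\ZZ)^d$, identified with $(-n/2,n/2]^d\cap\ZZ^d$, and $N=n^d$. Images $u,v$ and filters $a$ are real functions on $\Lambda$. Put $\av u=N^{-1}\sum_xu(x)$ and $u^\circ=u-\av u$. Convolution, correlation and adjoint are defined by
\[
(a*u)(x)=\sum_m a(m)u^\circ(x-m),\qquad
(u\star v)(m)=\frac1N\sum_xu^\circ(x)v^\circ(x-m),\qquad a^\dagger(m)=a(-m).
\]
Thus an image is centered before it meets a large filter, as in instance normalization. Without centering, all the entries of the gradient of a filter would in general share a term of order one, and its norm would diverge.

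The input $h^{(0)}$ consists of $C_0$ images, and $h^{(\ell)}$ and $z^{(\ell)}$ consist of $C_\ell$ images. Given a finite set $B\subset\ZZ^d$, the network is
\begin{equation}\label{eq:net}
\begin{aligned}
z^{(\ell)}_c(x)&=T^{(\ell)}_c\Bigl(\bigl(h^{(0)}(x+m),\dots,h^{(\ell)}(x+m)\bigr)_{m\in B};\,\theta\Bigr),&&\ell=0,\dots,L+1,\\
h^{(\ell+1)}_c&=\sum_{c'=1}^{C_\ell}a^{(\ell)}_{c,c'}*z^{(\ell)}_{c'},&&\ell=0,\dots,L.
\end{aligned}
\end{equation}
The filters $a^{(\ell)}_{c,c'}$ are supported on a mask $\CM_\ell\subset\Lambda$ of cardinality $M_\ell$. The patch operators $T^{(\ell)}$ contain the activations, local pooling, skip connections and convolutions of bounded size. Their trainable parameters, including the biases, form a vector $\theta$ of fixed dimension.

We have inputs $h^{(0)}_\mu$ and target images $h^*_\mu$ for $\mu=0,\dots,P$. The pair $\mu=0$ is the test pair. For a loss $\CL$, set
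\[
\CR_\mu=\frac1N\sum_x\CL\bigl(z_\mu^{(L+1)}(x),h^*_\mu(x)\bigr),\qquad
\CR^{\rm train}=\frac1P\sum_{\mu=1}^P\CR_\mu,\qquad \CR^{\rm test}=\CR_0 .
\]
Gradient descent acts on $\theta$ and on the entries $a^{(\ell)}_{c,c'}(m)$, $m\in\CM_\ell$:
\begin{equation}\label{eq:gd}
(a_{t+1},\theta_{t+1})=(a_t,\theta_t)-\eta\nabla\CR^{\rm train}(a_t,\theta_t).
\end{equation}
We let $n\to\infty$ with $L$, $C_\ell$, $P$, $\eta$, $\theta_0$, $T^{(\ell)}$ and $\CL$ fixed.

\begin{assumption}[Large receptive fields]\label{A:masks}
There are scales $n=n_0,n_1,\dots,n_J$ with $n_{j+1}/n_j\to0$ and $n_J\to\infty$. Every mask $\CM$ is a product of intervals. For some $j$, called the level of $\CM$, the set $\CM/n_j$ converges in Hausdorff distance to a compact box $D$ that has $0$ in its interior.
\end{assumption}

Any finite family of centered cubes with diverging sides satisfies this along a subsequence, so the growth rates are unrestricted. Level $0$ means $|\CM|\asymp N$, and the other levels mean $|\CM|=o(N)$.

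A \emph{patch map} sends images $u_1,\dots,u_p$ to the image $x\mapsto T(u_1(x+m_1),\dots,u_p(x+m_p))$. Here the $m_i\in\ZZ^d$ are fixed and, for some $K$ and $r\ge 1$,
\begin{equation}\label{eq:lip}
|T(z)-T(z')|\le K(1+\|z\|^{r-1}+\|z'\|^{r-1})\|z-z'\|.
\end{equation}
This is the condition used in \cite{BDP}.

\begin{assumption}[Patch operators]\label{A:patch}
The maps $T^{(\ell)}_c$ and $\CL$ are differentiable in all their arguments, and their partial derivatives satisfy \eqref{eq:lip}.
\end{assumption}

\begin{assumption}[Weights]\label{A:weights}
A \emph{random filter} with mask $\CM$ is $w(m)=|\CM|^{-1/2}W_m\mathbf 1_{\CM}(m)$, where the $W_m$ are i.i.d.\ and centered, with a fixed law of variance $\mf_2^w<\infty$. Different random filters are independent. The initial value of $a^{(\ell)}_{c,c'}$ is $C_\ell^{-1/2}$ times a random filter with mask $\CM_\ell$.
\end{assumption}

Write $\ee(t)=e^{2\pi\ii t}$ and let $Fu(k)=N^{-1/2}\sum_xu(x)\ee(-k\cdot x/n)$ be the unitary Fourier transform. For images put $\hat u=Fu^\circ$, and for filters put $\tilde a=\sqrt N\,Fa$. Then
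\[
\widehat{a*u}=\tilde a\,\hat u,\qquad \widetilde{u\star v}=\hat u\,\overline{\hat v},\qquad\widetilde{a^\dagger}=\overline{\tilde a}.
\]
A \emph{deterministic filter} has $\tilde a(k)=\kappa(k/n)$, where $\kappa$ is continuous on $\TT^d=\RE^d/\ZZ^d$ and $\kappa(-\omega)=\overline{\kappa(\omega)}$. A \emph{noise} is an image with i.i.d.\ standard Gaussian pixels. Noises are independent of each other and of the weights.

\begin{assumption}[Data]\label{A:data}
Each pair $(h^{(0)}_\mu,h^*_\mu)$ is computed from finitely many noises by a fixed sequence of patch maps and convolutions with random or deterministic filters. The maps and the filters are the same for all $\mu$, and different $\mu$ use different noises.
\end{assumption}

This allows stationary Gaussian inputs with any continuous spectral density and non-Gaussian textures drawn from a convolutional generator. It also allows denoising and deblurring tasks, and noisy labels given by a deep teacher CNN.

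\subsection{Gaussian equivalence along training}

\begin{theorem}[Limit of gradient descent]\label{thm:train}
Let Assumptions~\ref{A:masks}--\ref{A:data} hold and fix $t\ge0$.
\begin{itemize}
\item[(i)] Up to step $t$, the following converge in probability to deterministic limits: the risks $\CR^{\rm train}$ and $\CR^{\rm test}$, the parameters $\theta$, the inner products $\sum_ma(m)a'(m)$ between filters, and the joint empirical law over the pixels of all the activations. The limits are given by rules {\rm(L0)--(L5)} below, and depend on the laws of the weights only through their variances.
\item[(ii)] If $M_\ell=o(N)$ for every $\ell$, then the limits of $\CR^{\rm train}$ and $\CR^{\rm test}$ coincide and do not depend on $P\ge1$.
\end{itemize}
\end{theorem}

The simplest case shows that the filters learn, and that the condition in (ii) cannot be dropped.

\begin{proposition}[One step, one filter]\label{prop:example}
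Let the inputs be noises $g_\mu$, the output $\phi(a*g_\mu)$, the target $\phi_*(w_**g_\mu)$ and the loss half the squared error. Assume that $\phi'$ and $\phi_*$ satisfy \eqref{eq:lip}. Let $a_0=w$ and $w_*$ be random filters of unit variance with the same mask $\CM$, and put $\lambda=\lim|\CM|/(PN)$. For independent standard Gaussian variables $G,G_*$ let
\[
\xi=(\phi(G)-\phi_*(G_*))\phi'(G),\qquad\alpha=\E[\xi G],\qquad\alpha_*=\E[\xi G_*].
\]
Then
\[
\sum_ma_1(m)w_*(m)\toP-\eta\alpha_*,\qquad
\sum_ma_1(m)^2\toP(1-\eta\alpha)^2+\eta^2\alpha_*^2+\eta^2\lambda\Var(\xi).
\]
If $\phi$ and $\phi_*$ are the identity, then $\CR^{\rm test}-\CR^{\rm train}\toP2\eta(1-\eta)\lambda-2\eta^2\lambda^2$ after one step.
\end{proposition}

With $PN$ independent patches, the Marchenko--Pastur moments would give $\eta^2\lambda^2$ in place of $2\eta^2\lambda^2$. So the convolutional structure survives in the limit.

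\subsection{Gaussian limit of convolutional programs}

A \emph{convolutional program} starts from finitely many noises, random filters and deterministic filters. It then executes a fixed finite list of instructions. Each one creates one of the following objects from earlier ones:
\begin{itemize}
\item[(P1)] an image given by a patch map (constants are allowed);
\item[(P2)] a constant image $\av v$;
\item[(P3)] an image $a*v$;
\item[(P4)] a filter $u\star v$, a filter $a^\dagger$, or a fixed real linear combination of filters;
\item[(P5)] a filter $\mathbf 1_\CM\, a$, where $\CM$ is a mask.
\end{itemize}

The frequencies near a given one are indexed by the group
\[
\GG=\ZZ^d\times(\QQ^d)^J,\qquad l=(l_0,\dots,l_J).
\]
Let $\rho_0=1$. For $j\ge1$ choose integers $\rho_j\sim n/n_j$ that are eventually divisible by every fixed integer. For $l\in\GG$ and large $n$ put $[l]=\sum_j\rho_jl_j\in\ZZ^d$. This map is additive, $[l]=o(n)$, and $[l]\ne0$ eventually if $l\neq0$. A \emph{complex white noise} is an i.i.d.\ family, indexed by $\GG$, of circular Gaussian variables with $\E|Z(l)|^2=1$.

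The limit lives on two probability spaces. The spatial one carries jointly stationary real fields $X^u=(X^u(x))_{x\in\ZZ^d}$, one for each image. The spectral one carries a uniform point $\omega\in\TT^d$, and complex fields $Y^u$ and $A^a$ on $\GG$, one for each image and each filter. These are jointly stationary given $\omega$. We write $\tau_l$ for the corresponding unitary shifts, which fix $\omega$. The two spaces share the spectral densities $S_{uv}$:
\begin{equation}\label{eq:link}
\Cov\bigl(X^u(x),X^v(0)\bigr)=\int_{\TT^d}\ee(x\cdot\omega)S_{uv}(\omega)\,d\omega,\qquad
S_{uv}(\omega)=\E\bigl[Y^u(0)\overline{Y^v(0)}\,\big|\,\omega\bigr].
\end{equation}
When an image $u$ is created, let $\bv$ be the column of all earlier images, and put
\begin{equation}\label{eq:reg}
\beta=S_{u\bv}S_{\bv\bv}^{+},\qquad s=S_{uu}-\beta S_{\bv u},
\end{equation}
where $+$ denotes the pseudo-inverse. Let $\beta[X^\bv]$ be the result of applying the linear filter with frequency response $\beta$ to $X^\bv-\E X^\bv$. Here $\ee(x\cdot\omega)$ is the response of the shift by $x$. The fields are built by the following rules.

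\begin{itemize}
\item[(L0)] For a noise $g$, the field $X^g$ is i.i.d.\ standard Gaussian and $Y^g$ is a complex white noise. For a deterministic filter, $A^a\equiv\kappa(\omega)$. For a random filter whose mask has level $j$ and shape $D$, the field $A^w=\Xi^w$ is stationary circular Gaussian with
\begin{equation}\label{eq:Xi}
\E\bigl[\Xi^w(l)\overline{\Xi^w(0)}\bigr]=\mathbf 1\{l_{j+1}=\dots=l_J=0\}\,\frac{\mf^w_2}{|D|}\int_D\ee(-l_j\cdot t)\,dt .
\end{equation}
All these Gaussian fields are independent of each other and of $\omega$.
\item[(L1)] For a patch map, obtain $X^u$ by applying the same map to the earlier spatial fields. Compute \eqref{eq:reg} from the first formula in \eqref{eq:link}, and set
\[
Y^u=\beta(\omega)Y^\bv+\sqrt{s(\omega)}\,Z,
\]
where $Z$ is a new independent complex white noise.
\item[(L2)] For $u=\av v$, set $X^u\equiv\E X^v(0)$ and $Y^u=0$.
\item[(L3)] For $u=a*v$, set $Y^u=A^aY^v$. Compute \eqref{eq:reg} from the second formula in \eqref{eq:link}, and set
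\[
X^u=\beta[X^\bv]+G,
\]
where $G$ is a new independent centered stationary Gaussian field with spectral density $s$.
\item[(L4)] Set $A^{u\star v}=Y^u\overline{Y^v}$ and $A^{a^\dagger}=\overline{A^a}$. The map $a\mapsto A^a$ is linear.
\item[(L5)] For a mask of level $j$ and shape $D$, set $A^{\mathbf 1_\CM a}(l)=\Pi_j(D)\,\E[A^a(l)\mid\CB_j]$.
\end{itemize}
In (L5), $\CB_0$ is generated by $\omega$ and all the Gaussian fields of the spectral space. For $j\ge1$, $\CB_j$ is generated by $\omega$ and the $\Xi^w$ of level at least $j$. The projection-valued measure $\Pi_j$ on $L^2(\CB_j)$ is defined by $\tau_l=\int\ee(-l_j\cdot t)\,\Pi_j(dt)$ for those $l$ whose only nonzero component is $l_j$. It lives on $\TT^d$ if $j=0$. It lives on $\RE^d$ if $j\ge1$, because these shifts are strongly continuous on $L^2(\CB_j)$ by \eqref{eq:Xi}. In words, a mask averages out the finer frequency scales and acts as an ideal low-pass filter on its own scale.

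\begin{theorem}[Limit of convolutional programs]\label{thm:master}
Consider a convolutional program with masks and random filters as in Assumptions~\ref{A:masks} and~\ref{A:weights}. The rules {\rm(L0)--(L5)} are well defined and \eqref{eq:link} holds. For every continuous function $\Psi$ of finitely many coordinates with polynomial growth,
\begin{align*}
\frac1N\sum_{y\in\Lambda}\Psi\bigl((u(y+x))_{u,x}\bigr)&\toP\E\,\Psi(X),\\
\frac1N\sum_{k\in\Lambda}\Psi\Bigl(\frac kn,\,(\hat u(k+[l]))_{u,l},\,(\tilde a(k+[l]))_{a,l}\Bigr)&\toP\E\,\Psi(\omega,Y,A).
\end{align*}
\end{theorem}

\begin{remark}[Scope]
Momentum, weight decay, mini-batches and weights tied across layers are all programs. ReLU and max pooling are patch maps, but their derivatives are not. Exact backpropagation is thus covered for activations such as GELU, softplus and $\tanh$, and not for ReLU. We do not treat zero padding or a number of steps that grows with $n$, and we give no rates.
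\end{remark}

\begin{remark}[Limits of universality]
Finite variance is needed for the initial filters to have bounded norm. Universality also depends on the optimizer. Take $\lambda=0$ in Proposition~\ref{prop:example}. Its proof shows that the gradient $\nabla$ is at vanishing $\ell^2$ distance from $\alpha w+\alpha_*w_*$. After the sign-like step $a_1=w-\eta|\CM|^{-1/2}\tanh(|\CM|^{1/2}\nabla)$, the law of large numbers therefore gives
\[
\sum_ma_1(m)w_*(m)\toP-\eta\,\E[W_*\tanh(\alpha W+\alpha_*W_*)].
\]
This depends on the laws of the weights $W,W_*$ beyond their variances. For wide dense layers, entrywise optimizers do preserve universality \cite{YL}.
\end{remark}

\begin{remark}[Comparison with earlier results]
The theorems of \cite{BDP} concern initialization, deterministic inputs and diverging $C_\ell$, so they are complementary to ours. They ask for more than $2r^{L-\ell}$ moments at layer $\ell$. The main theorem of \cite{GY} covers training, with diverging width and moments of all orders. State evolution for random convolutional layers is proved in \cite{DGKZ}, for diverging channel numbers and untrained filters.

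The closest technical results concern iterations of one Fourier-like matrix and entrywise nonlinearities. They hold after randomization by signs or signed permutations \cite{DLS,WZF}, or for polynomial nonlinearities after removal of the constant mode \cite{GJKP}. Our centering plays the role of that removal. Theorem~\ref{thm:master} allows in addition maps that couple nearby pixels, masks that couple nearby frequencies on several scales, and non-polynomial maps alternating with unbounded learned multipliers.

The pattern of a regression plus a new Gaussian term comes from the conditioning technique \cite{Bolt,Fan}, although no conditioning is available here. The idea of a language of programs is Yang's \cite{Yang3}. Gaussian limits for Fourier coefficients of i.i.d.\ variables go back to \cite{FL}. At level $0$, the description of a mask by a projection in frequency is the one used for random Toeplitz matrices in \cite{SV}.
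\end{remark}

\section{Proofs}\label{sec:proofs}

Subsection~\ref{sec:weights} isolates the two properties of the weights that we use. The weights are then frozen, so that everything is a function of the Gaussian noises. Subsection~\ref{sec:moments} gives the moment bounds and Subsection~\ref{sec:chaos} the Gaussian approximation. The induction is carried out in Subsection~\ref{sec:induction} and applied to training in Subsection~\ref{sec:training}.

\subsection{Spectral behavior of the weights}\label{sec:weights}

For $b:\Lambda\to\CO$ put $\check b(y)=N^{-1}\sum_kb(k)\ee(k\cdot y/n)$. We call a sequence $b=b_n$ \emph{oscillating} if it is uniformly bounded and $\max_y|\check b(y)|\to0$. A \emph{test function} is a bounded continuous function of finitely many coordinates. Write $\bw(k)=(\tilde w(k+[l]))_{w,l}$ and $\Xi=(\Xi^w(l))_{w,l}$, where $w$ runs over the random filters.

\begin{lemma}\label{lem:weights}
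Every subsequence has a further subsequence along which, almost surely,
\begin{itemize}
\item[\rm(W1)] $\sup_nN^{-1}\sum_k|\tilde w(k)|^p<\infty$ for all $w$ and all $p\ge2$;
\item[\rm(W2)] $k\mapsto\psi(\bw(k))-\E\psi(\Xi)$ is oscillating for every test function $\psi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w$ have a mask $\CM$ of level $j$, let $M=|\CM|$, and put $\chi(k)=M^{-1}\sum_{m\in\CM}\ee(-k\cdot m/n)$. Then
\[
\E[\tilde w(k)\overline{\tilde w(k')}]=\mf_2^w\chi(k-k'),\qquad\E[\tilde w(k)\tilde w(k')]=\mf_2^w\chi(k+k').
\]
Summing a geometric series gives $\chi(k)\to0$ whenever $n_j\operatorname{dist}(k/n,\ZZ^d)\to\infty$. This applies to $k=[l]$ if $l_{j'}\neq0$ for some $j'>j$. Otherwise $n_j[l]/n\to l_j$. Hence $\mf_2^w\chi([l])$ tends to \eqref{eq:Xi}.

Suppose that $k_i/n\to\omega_i$ for $i=1,\dots,4$, with $2\omega_i\ne0$ and $\omega_i\pm\omega_{i'}\ne0$ for $i\neq i'$. By Lindeberg's theorem, $\bw(k_1),\dots,\bw(k_4)$ converge to four independent copies of $\Xi$. For $b=\psi(\bw)-\E\psi(\Xi)$ we have
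\[
\E\sum_y|\check b(y)|^4=N^{-3}\sum_{k_1+k_2=k_3+k_4}\E\bigl[b(k_1)b(k_2)\overline{b(k_3)b(k_4)}\bigr].
\]
Almost every solution of $\omega_1+\omega_2=\omega_3+\omega_4$ satisfies the conditions above. By dominated convergence the right side tends to $0$, and so $\max|\check b|\toP0$.

Next let $W'=W\mathbf 1\{W^2\le M\}$, and let $w'$ be the corresponding filter. Then $\PP(w\ne w')\le M\,\PP(W^2>M)\to0$ and $|\E\tilde w'(k)|\le\sqrt M\,|\E W'|\le\mf_2^w$. Also $M^{1-p/2}\E|W'|^p\le\mf_2^w$. Rosenthal's inequality \cite{Ros} thus bounds $\E|\tilde w'(k)|^p$ uniformly in $k$ and $n$. So $N^{-1}\sum_k|\tilde w(k)|^p$ is tight for every $p$. Together with $\check b(0)\toP0$, this shows that it converges in probability to $\E|\Xi^w(0)|^p$.

A diagonal extraction makes these convergences almost sure for all integers $p$ and for a countable dense family of compactly supported $\psi$. This gives (W1), which in turn extends (W2) to all test functions.
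\end{proof}

It suffices to prove Theorem~\ref{thm:master} along such a subsequence, conditionally on the weights. Until the end of Subsection~\ref{sec:induction}, the weights are deterministic and satisfy (W1) and (W2). We write $g$ for the standard Gaussian vector formed by all the noises.

Translating $g$ translates every image and leaves every filter unchanged. The images are therefore jointly stationary, and
\begin{equation}\label{eq:stat}
\E\hat u(k)=0,\qquad\E[\hat u(k)\overline{\hat v(k')}]=0\ \text{ if }k\ne k',\qquad\E[\hat u(k)\hat v(k')]=0\ \text{ if }k\neq-k'.
\end{equation}

\subsection{Moment and Jacobian bounds}\label{sec:moments}

We use two classical inequalities, for $2\le p<\infty$. The first is the Gaussian Poincar\'e inequality \cite{Pisier}: $\E|f-\E f|^p\le K_p\E\|\nabla f\|^p$ for every integrable locally Lipschitz function $f$ of $g$. The second is the discrete form of M.~Riesz's theorem \cite[Ch.~VII and X]{Zyg}: if $\CM$ is a product of intervals, the norm of $F\mathbf 1_\CM F^{-1}$ on $\ell^p(\Lambda)$ is bounded in terms of $p$ and $d$ only.

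For a random vector $v\in\CO^\Lambda$ and a random matrix $H$ with rows indexed by $\Lambda$, put
\[
\|v\|_p^p=\frac1N\sum_x\E|v(x)|^p,\qquad\|H\|_{S_p}^p=\frac1N\E\tr\bigl[(HH^*)^{p/2}\bigr].
\]
We call $v$ \emph{regular} if it is a locally Lipschitz function of $g$ and $\sup_n(\|v\|_p+\|\nabla v\|_{S_p})<\infty$ for all $p\ge2$. Here $\nabla v$ is the Jacobian matrix.

\begin{proposition}[Propagation of regularity]\label{prop:reg}
For all images $u$ and filters $a$ of the program, $u$, $\hat u$ and $\tilde a$ are regular. Moreover $\Var\av v\to0$ for every regular $v$.
\end{proposition}

\begin{proof}
The noises are regular. So are the transforms of the initial filters, by (W1).

Let $u$ be a patch map of regular vectors $u_i$. For almost every $g$, \eqref{eq:lip} gives
\[
|\nabla u(x)\xi|\le R(x)\sum_i|\nabla u_i(x+m_i)\xi|\qquad\text{for all directions }\xi,
\]
where $R(x)$ is polynomially bounded in the $u_i(x+m_i)$. By the Hahn--Banach theorem, $\nabla u(x)=\sum_ic_i(x)\nabla u_i(x+m_i)$ with $|c_i|\le R$. H\"older's inequality for Schatten norms gives $\|\diag(c_i)H\|_{S_p}\le\|R\|_{2p}\|H\|_{S_{2p}}$. Hence $u$ is regular.

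For the same reason, conjugates, linear combinations and pointwise products of regular vectors are regular. Averaging and $F\mathbf 1_\CM F^{-1}$ are uniformly bounded on $\ell^2$ and on $\ell^p$, so they preserve regularity too.

It remains to pass from $u$ to $\hat u$, and in (P3) from $\hat u$ to $u$. In both cases a regular vector is multiplied by a matrix of norm at most one. The Jacobian $H$ of the result $v$ thus has bounded Schatten norms. In both cases $\E v=0$, by stationarity and centering. The Poincar\'e and Jensen inequalities give
\[
\E|v(x)|^p\le K_p\,\E\bigl[((HH^*)_{xx})^{p/2}\bigr]\le K_p\,\E\bigl[((HH^*)^{p/2})_{xx}\bigr].
\]
Averaging over $x$ bounds $\|v\|_p$, and the first claim follows by induction. Finally, for regular $v$,
\[
\Var\av v\le N^{-1}\E\|\nabla v\|_{\rm op}^2\le N^{-1/2}\|\nabla v\|_{S_4}^2\to0.\qedhere
\]
\end{proof}

\subsection{Gaussian approximation in Wiener chaos}\label{sec:chaos}

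Consider the sequences, indexed by $n$, of $g$-measurable random vectors $v\in\CO^\Lambda$ with $\|v\|_2$ bounded. Identify two sequences when their difference tends to zero in $\|\cdot\|_2$. With the norm $\limsup_n\|v\|_2$ we obtain a Banach space, whose elements we call \emph{signals}. The index may be a pixel or a frequency.

For a tensor $f$ of order $p\ge1$, with Euclidean norm $|f|$, let
\[
I(f)=\sum f_{i_1\dots i_p}\,{:}g_{i_1}\cdots g_{i_p}{:}
\]
be the associated Wick polynomial. We use two facts from \cite{Janson}. First, $I(f)I(f')$ is the sum, over all partial matchings between the indices of $f$ and those of $f'$, of $I$ applied to the contracted tensor. Second, on polynomials of bounded degree in $g$ all the $L^p$ norms, $p<\infty$, are equivalent uniformly in the dimension.

Splitting the indices of $f$ into two nonempty groups, rows and columns, turns $f$ into a matrix. Let $\fl(f)$ be the largest operator norm of these matrices, with $\fl(f)=0$ if $p=1$. Let $(e_x)$ be the standard basis of $\CO^\Lambda$. An array $(f_x)_{x\in\Lambda}$ of tensors of fixed order is \emph{bounded} if $\sup_n\fl(\sum_xe_x\otimes f_x)<\infty$. In that case $|f_x|$ is uniformly bounded. The array is \emph{flat} if it is bounded and $\max_x\fl(f_x)\to0$. Define two spaces of signals:
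\begin{align*}
\CN&=\overline{\operatorname{span}}\,\{x\mapsto I(f_x):\ f\text{ flat}\},\\
\CQ&=\overline{\operatorname{span}}\,\{x\mapsto I(f_x\otimes f'_x):\ f,f'\text{ bounded}\}.
\end{align*}
Both are invariant under conjugation, under permutations of $\Lambda$, and under multiplication by uniformly bounded deterministic functions. A deterministic matrix of bounded norm maps each noise into $\CN$.

The next lemma is a variant of the Breuer--Major theorem \cite{BM} that can be iterated. The use of small contractions to prove Gaussianity follows Nualart and Peccati \cite{NP}.

\begin{lemma}\label{lem:chaos}
\begin{itemize}
\item[\rm(a)] If $q\in\CQ$ and $z\in\CN$, then $N^{-1}\sum_x\E[q(x)\overline{z(x)}]\to0$.
\item[\rm(b)] If $U$ is a deterministic matrix with $\sup_n\|U\|_{\rm op}<\infty$ and $\max|U_{xy}|\to0$, then $U\CQ\subset\CN$.
\item[\rm(c)] If $z\in\CN$ is real and $\sigma^2(x)=\E z(x)^2$, then $e^{\ii z}-e^{-\sigma^2/2}(1+\ii z)\in\CQ$. In particular
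\begin{equation}\label{eq:gauss}
\frac1N\sum_x\bigl|\E e^{\ii z(x)}-e^{-\sigma^2(x)/2}\bigr|\to0.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
In (a) and (b) it suffices to consider the generators.

(a) Let $f''$ be flat. The expectation $\E[I(f_x\otimes f'_x)\overline{I(f''_x)}]$ is a sum of boundedly many complete contractions. Each is at most $|f_x|\,|f'_x|\fl(f''_x)$ in modulus.

(b) We first show that $(f_x\otimes f'_x)$ is bounded when $f$ and $f'$ are. Split the indices of $\sum_xe_x\otimes f_x\otimes f'_x$, with $x$ among the rows. Let $A_x$ and $B_x$ be the matrices obtained from $f_x$ and $f'_x$, which may be row or column vectors. One of the two tensors, say $f$, has a column index. The squared operator norm is
\[
\Bigl\|\sum_xA_x^*A_x\otimes B_x^*B_x\Bigr\|\le\max_x|f'_x|^2\,\Bigl\|\sum_xA_x^*A_x\Bigr\|\le\max_x|f'_x|^2\,\fl\Bigl(\sum_xe_x\otimes f_x\Bigr)^2 .
\]
So $(f_x\otimes f'_x)$ is bounded. Since $U$ acts on a single index, the array $f''_y=\sum_xU_{yx}f_x\otimes f'_x$ is bounded too.

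Now split the indices of $f''_y$. After exchanging $f$ and $f'$ if necessary, $f$ has a row index and $f'$ has a column index. The operator Cauchy--Schwarz inequality gives
\[
\Bigl\|\sum_xU_{yx}(A_x\otimes 1)(1\otimes B_x)\Bigr\|\le\max_x|U_{yx}|\,\Bigl\|\sum_xA_xA_x^*\Bigr\|^{1/2}\Bigl\|\sum_xB_x^*B_x\Bigr\|^{1/2}.
\]
The last two factors are at most $\fl(\sum e_x\otimes f_x)$ and $\fl(\sum e_x\otimes f'_x)$. Hence $f''$ is flat.

(c) The map $\xi\mapsto e^{\ii\xi}-e^{-\E\xi^2/2}(1+\ii\xi)$ is Lipschitz from real $L^2$ to $L^2$. We may therefore assume that $z(x)=\sum_pI(f^p_x)$ is a finite sum, with $f^p$ real, flat and of order $p$. Put $z^{\diamond0}=1$ and
\[
z^{\diamond m}(x)=\sum_{p_1,\dots,p_m}I(f_x^{p_1}\otimes\dots\otimes f_x^{p_m}).
\]
By the first step of (b), $z^{\diamond m}\in\CQ$ for $m\ge2$. We claim that
\begin{equation}\label{eq:rec}
z\,z^{\diamond m}=z^{\diamond(m+1)}+m\sigma^2z^{\diamond(m-1)}+o(1)\qquad\text{in }L^2,\text{ uniformly in }x.
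\end{equation}
Expand by the product formula. The empty matching gives the first term. The complete pairings of $f^p_x$ with a single factor give the second. Any other matching contracts $f^p_x$ with some factor $f^{p_i}_x$ without exhausting the indices of both. The norm of that contraction is at most $\fl(f_x^p)|f_x^{p_i}|+|f_x^p|\fl(f_x^{p_i})=o(1)$. The contractions with the other factors are bounded by Cauchy--Schwarz. This proves \eqref{eq:rec}.

The Hermite polynomials $H_m(\cdot\,;\sigma^2)$ satisfy the same recursion without error. By induction and the equivalence of norms, $H_m(z;\sigma^2)=z^{\diamond m}+o(1)$ in $L^2$, uniformly in $x$. Taking expectations, each moment of $z(x)$ differs by $o(1)$ from that of the centered Gaussian law of variance $\sigma^2(x)$, uniformly in $x$. Let $K$ bound $\sigma^2$. The method of moments and the Hermite expansion of the exponential give
\[
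\limsup_n\max_x\E\Bigl|e^{\ii z}-e^{-\sigma^2/2}\sum_{m\le m_0}\frac{\ii^m}{m!}H_m(z;\sigma^2)\Bigr|^2\le\sum_{m>m_0}\frac{K^m}{m!}.
\]
Letting $m_0\to\infty$ proves the first claim. The generators of $\CQ$ are centered, so \eqref{eq:gauss} follows.
\end{proof}

Part (b) applies to $F$ and $F^{-1}$. For oscillating $b$ it also applies to $U_b=F^{-1}\diag(b)F$, whose entries are $\check b(x-y)$.

We shall need to upgrade weak convergence of spectral densities to strong convergence. The tool is the usual Bohr set decomposition, see \cite{TV}.

\begin{lemma}\label{lem:strong}
Let $\Delta=\Delta_n:\Lambda\to\CO$ satisfy $\max|\check\Delta|\to0$. Suppose that $\av{b\Delta}\to0$ for every oscillating $b$. Then $\av{|\Delta|}\to0$.
\end{lemma}

\begin{proof}
Choose $|b|\le1$ with $b\Delta=|\Delta|$, and let $\delta>0$. At most $\delta^{-2}$ points $y$ satisfy $|\check b(y)|>\delta$. By the pigeonhole principle there is a set $E\subset\Lambda$, with $|E|\ge c_\delta N$, on which $\ee(k\cdot y/n)$ varies by at most $\delta$ for each of these $y$. Put
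\[
b_1(k)=|E|^{-2}\sum_{k',k''\in E}b(k+k'-k''),\qquad\text{so that}\qquad
\check b_1(y)=\check b(y)\,\Bigl|\frac1{|E|}\sum_{k\in E}\ee(k\cdot y/n)\Bigr|^2.
\]
Then $|b-b_1|\le2$ and $\max|\check b-\check b_1|\le\delta$. By Parseval's identity $\sum_y|\check b_1(y)|\le1/c_\delta$, and hence $|\av{b_1\Delta}|\le\max|\check\Delta|/c_\delta$. Let $\delta=\delta_n\to0$ so slowly that this bound tends to $0$. Then $b-b_1$ is oscillating, so $\av{(b-b_1)\Delta}\to0$ as well.
\end{proof}

\subsection{Induction and convergence of programs}\label{sec:induction}

Let $\omega$ be uniform on $[0,1)^d$ and independent of $g$, so that $k_\omega=\lfloor n\omega\rfloor$ is a uniform frequency. We write $\E_g$ for the expectation over $g$ alone, and $\Rightarrow$ for convergence of finite-dimensional distributions. Since the law of $\omega$ is fixed, measurable functions of $\omega$ may be added to any convergence in law that includes $\omega$. Two elementary facts are used repeatedly.
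\begin{itemize}
\item[(F1)] Under joint convergence in law with uniformly integrable squares, $L^2$ distances converge. Thus an $L^2$ approximation in the limit transfers to large $n$.
\item[(F2)] If $(R_n,V_n)\Rightarrow(R,f(R))$ with $f$ measurable, and $(R_n,V'_n)\Rightarrow(R,V')$, then $(R_n,V_n,V'_n)\Rightarrow(R,f(R),V')$. This follows by identifying the subsequential limits.
\end{itemize}

The first induction hypothesis concerns the objects created so far.
\begin{itemize}
\item[(H1)] The rules are well defined, $(u(x))_{u,x}\Rightarrow X$, and
\[
\bigl(\omega,(\hat u(k_\omega+[l]))_{u,l},(\tilde a(k_\omega+[l]))_{a,l}\bigr)\Rightarrow(\omega,Y,A).
\]
\end{itemize}
By Proposition~\ref{prop:reg}, moments converge too, and $\av u\to\E X^u(0)$ in $L^2$. Stationarity and Parseval's identity give
\begin{equation}\label{eq:pars}
\E[u^\circ(x)v^\circ(0)]=\E\bigl[\ee(x\cdot k_\omega/n)\,\hat u(k_\omega)\overline{\hat v(k_\omega)}\bigr],
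\end{equation}
and the limit of this identity is \eqref{eq:link}.

Let $\CV$ be the closed real span of the signals $u^\circ(\cdot+x)$, where $u$ is an image created so far and $x\in\ZZ^d$ is fixed. By a diagonal argument, each element of $\CV$ has a representative that is real, has zero spatial average and commutes with translations of $g$. We always use such representatives, so \eqref{eq:stat} and \eqref{eq:pars} hold on $\CV$.

To $u^\circ(\cdot+x)$ associate the fields $X^u(\cdot+x)-\E X^u(0)$ and $\ee(x\cdot\omega)Y^u$. These assignments extend to linear maps $v\mapsto X^v$ and $v\mapsto Y^v$ on $\CV$. The maps $v\mapsto X^v(0)$ and $v\mapsto Y^v(0)$ are isometries, and their ranges are closed because $\CV$ is complete. By approximation, (H1) still holds when elements of $\CV$ are included, with uniformly integrable squares.

The other induction hypotheses are the following.
\begin{itemize}
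\item[(H2)] There is a finite set $\Gamma\subset\CV\cap\CN$ such that $X$ is a function of $(X^\gamma)_{\gamma\in\Gamma}$.
\item[(H3)] There is a finite set $\CZ\subset\CV$, consisting of the centered noises and of elements of $\CQ$, such that $(Y,A)$ is a function of $\omega$, $\Xi$ and $(Y^\zeta)_{\zeta\in\CZ}$. Moreover, for some functions $s_\zeta$ and all $\zeta,\zeta'\in\CZ$,
\begin{equation}\label{eq:spec}
\E_g\bigl[\hat\zeta(k_\omega)\overline{\hat\zeta'(k_\omega)}\bigr]\to\delta_{\zeta,\zeta'}\,s_\zeta(\omega)\qquad\text{in }L^1(d\omega).
\end{equation}
\item[(H4)] $\E[v(y_n)v'(0)]\to0$ for all $v,v'\in\CV$ and all $y_n\in\Lambda$ with $\|y_n\|\to\infty$.
\end{itemize}
For the initial objects, (H1)--(H4) hold with $\Gamma=\CZ$ equal to the set of centered noises. Indeed, (W2) gives $(\omega,\bw(k_\omega))\Rightarrow(\omega,\Xi)$. Also, the Fourier coefficients of a noise at the frequencies with $2k\neq0$ are standard circular Gaussian variables, independent up to the symmetry $k\mapsto-k$.

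We record two consequences of Lemma~\ref{lem:chaos}. First, every finite real combination $z$ of translates of elements of $\Gamma$ is stationary and lies in $\CN$. By \eqref{eq:gauss}, $(X^\gamma)_{\gamma\in\Gamma}$ is a centered Gaussian family.

Second, for finitely many complex coefficients $c_{\zeta,l}$ put
\begin{equation}\label{eq:theta}
\vartheta(k)=\operatorname{Re}\sum_{\zeta,l}c_{\zeta,l}\,\hat\zeta(k+[l]),\qquad\sigma_c^2(\omega)=\frac12\sum_{\zeta,l}|c_{\zeta,l}|^2s_\zeta(\omega).
\end{equation}
Then $\vartheta\in\CN$ by Lemma~\ref{lem:chaos}(b). By \eqref{eq:stat}, \eqref{eq:spec} and the continuity of translations in $L^1(\TT^d)$, we have $\E_g\vartheta(k_\omega)^2\to\sigma_c^2(\omega)$ in probability. So \eqref{eq:gauss} gives
\begin{equation}\label{eq:cf}
\E_g\,e^{\ii\vartheta(k_\omega)}\to e^{-\sigma_c^2(\omega)/2}\qquad\text{in }L^1(d\omega).
\end{equation}
Since $\bw(k_\omega)$ does not depend on $g$, it follows that
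\begin{equation}\label{eq:white}
\bigl(\omega,\bw(k_\omega),(\hat\zeta(k_\omega+[l]))_{\zeta,l}\bigr)\Rightarrow\bigl(\omega,\Xi,(\sqrt{s_\zeta(\omega)}\,Z^\zeta(l))_{\zeta,l}\bigr).
\end{equation}
Here the $Z^\zeta$ are complex white noises, independent of each other and of $(\omega,\Xi)$. This argument uses only \eqref{eq:spec}, stationarity, and the fact that each $\zeta$ is a noise or lies in $\CQ$.

Instruction (P2) preserves (H1)--(H4) because $\av v\to\E X^v(0)$. Instruction (P4) preserves them by the continuous mapping theorem. The next three lemmas treat the other instructions. In their proofs, $\CV$ is the space before the instruction is executed.

\begin{lemma}[Patch maps]\label{lem:patch}
Instruction {\rm(P1)} preserves {\rm(H1)--(H4)}.
\end{lemma}

\begin{proof}
Let $u$ be the new image. The spatial part of (H1) follows from the continuous mapping theorem.

\emph{Decay of correlations.} Let $z,z'$ be finite real combinations of translates of elements of $\Gamma$. By (H2), the variables $e^{\ii X^z(0)}$ span a dense subspace of $L^2(\sigma(X))$. By (F1), every image, including $u$, is then a limit of linear combinations of signals $e^{\ii z}$. The signal $z(\cdot+y_n)+z'$ lies in $\CN$, and its two terms are asymptotically uncorrelated by (H4). So \eqref{eq:gauss} gives
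\[
\E e^{\ii z(y_n)+\ii z'(0)}-\E e^{\ii z(y_n)}\,\E e^{\ii z'(0)}\to0 .
\]
This proves (H4) for the enlarged space.

\emph{The residual lies in $\CQ$.} By \eqref{eq:pars}, the spectral measure of $X^u-\E X^u$ is the weak limit of $\E_g|\hat u(k_\omega)|^2d\omega$. These densities are bounded in $L^2$ by Proposition~\ref{prop:reg}. The limit is thus absolutely continuous, and \eqref{eq:reg} is well defined.

The projection of $X^u(0)-\E X^u(0)$ on $\{X^v(0):v\in\CV\}$ is $\beta[X^\bv](0)$. Let $v_*\in\CV$ be the corresponding signal, so that $Y^{v_*}=\beta(\omega)Y^\bv$. Put $\zeta_*=u^\circ-v_*$. Its spatial limit $X^{\zeta_*}$ has spectral density $s$. The variable $X^{\zeta_*}(0)$ is a function of the Gaussian family $(X^\gamma)$, and it is orthogonal to the constants and to the first chaos of this family. It therefore lies in the closed span of the projections of the exponentials on the higher chaoses. These projections are
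\[
e^{\ii G}-e^{-\E G^2/2}(1+\ii G),\qquad G=X^z(0).
\]
By (F1) and Lemma~\ref{lem:chaos}(c), $\zeta_*\in\CQ$.

\emph{Its spectral densities converge strongly.} Let $\zeta\in\CZ\cup\{\zeta_*\}$ and put $S_n(k)=\E[\hat\zeta_*(k)\overline{\hat\zeta(k)}]$. Let $S=s$ if $\zeta=\zeta_*$ and $S=0$ otherwise. Let $S'_n(k)$ be the average of $S$ over the cell $\{\omega:k_\omega=k\}$. We apply Lemma~\ref{lem:strong} to $\Delta=S_n-S'_n$.

We have $\check S_n(y)=\E[\zeta_*(y)\zeta(0)]$. For fixed $y$, both $\check S_n(y)$ and $\check S'_n(y)$ tend to $\int\ee(y\cdot\omega)S(\omega)d\omega$. If $\|y_n\|\to\infty$, then $\check S_n(y_n)\to0$ by (H4). Approximating $S$ in $L^1$ by trigonometric polynomials shows that $\check S'_n(y_n)\to0$. Hence $\max|\check\Delta|\to0$.

Let $b$ be oscillating. The same approximation gives $\av{bS'_n}\to0$. Moreover $U_{\bar b}\zeta\in\CN$, because $\zeta$ is a noise or lies in $\CQ$. By Lemma~\ref{lem:chaos}(a),
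\[
\av{bS_n}=\frac1N\sum_x\E\bigl[\zeta_*(x)\overline{(U_{\bar b}\zeta)(x)}\bigr]\to0 .
\]
So $\av{|\Delta|}\to0$. Since $S'_n(k_\omega)\to S(\omega)$ in $L^1$, \eqref{eq:spec} holds for $\CZ\cup\{\zeta_*\}$ with $s_{\zeta_*}=s$.

Add $\zeta_*$ to $\CZ$. Then \eqref{eq:white} holds for the enlarged set. By (H3) and (F2) it holds jointly with all the earlier spectral variables. As $\hat u=\hat v_*+\hat\zeta_*$, we obtain (H1) with rule (L1), and also (H3). Hypothesis (H2) holds with the same $\Gamma$.
\end{proof}

\begin{lemma}[Convolutions]\label{lem:conv}
Instruction {\rm(P3)} preserves {\rm(H1)--(H4)}.
\end{lemma}

\begin{proof}
Let $u=a*v$. Since $\hat u=\tilde a\hat v$, the spectral part of (H1) holds with $Y^u=A^aY^v$, and (H3) holds with the same $\CZ$.

Let $\varphi$ range over the variables $\ee(x\cdot\omega)\psi(\Xi)$, where $x\in\ZZ^d$ and $\psi$ is a test function. Such a variable is the limit of $\varphi_n(k_\omega)$, where $\varphi_n(k)=\ee(x\cdot k/n)\psi(\bw(k))$ is bounded and deterministic. Let $\Theta=\operatorname{Re}\sum c_{\zeta,l}Y^\zeta(l)$ be the limit of $\vartheta(k_\omega)$ in \eqref{eq:theta}. The variables $\varphi e^{\ii\Theta}$ span a dense subspace of $L^2(\sigma(\omega,\Xi,(Y^\zeta)_\zeta))$.

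\emph{Decay of correlations.} The functions $\varphi_ne^{\ii\vartheta}$ are closed under products and conjugation. By \eqref{eq:pars} and (F1), hypothesis (H4) for the enlarged space thus reduces to
\[
\E\bigl[\ee(y_n\cdot k_\omega/n)\,\varphi_n(k_\omega)\,e^{\ii\vartheta(k_\omega)}\bigr]\to0 .
\]
By \eqref{eq:cf}, we may replace $\E_ge^{\ii\vartheta(k_\omega)}$ by a trigonometric polynomial in $k_\omega/n$, with an arbitrarily small error. The claim then follows from (W2).

\emph{The residual lies in $\CN$.} Project $Y^u(0)$ on the closed complex span of the variables $\ee(x\cdot\omega)Y^{v'}(0)$, with $v'$ an earlier image. The result is $\beta(\omega)Y^\bv(0)$. All the inner products involved are real by \eqref{eq:pars}, so the projection lies in the closed real span. It therefore equals $Y^{v_*}(0)$ for some $v_*\in\CV$. Put $\gamma_*=u-v_*$ and $Y^{\gamma_*}=Y^u-Y^{v_*}$.

Consider two families of variables:
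\begin{align*}
\text{(I)}\quad&\varphi,\qquad\varphi\,\overline{Y^\zeta(l)},\qquad\varphi\,Y^\zeta(l)\ \text{ with }l\ne0,\qquad\ee(x\cdot\omega)Y^\zeta(0);\\
\text{(II)}\quad&\varphi\,Y^\zeta(0)\ \text{ with }\E\psi(\Xi)=0,\qquad\varphi\,\bigl(e^{\ii\Theta}-e^{-\sigma_c^2(\omega)/2}(1+\ii\Theta)\bigr).
\end{align*}
By \eqref{eq:white}, the two families are orthogonal. Their joint closed span contains every $\varphi e^{\ii\Theta}$, because $e^{-\sigma_c^2/2}$ is an almost everywhere limit of uniformly bounded trigonometric polynomials.

The variable $Y^{\gamma_*}(0)$ is orthogonal to (I). For the first three types this is the limit of \eqref{eq:stat}, since the equation $2k+[l]=0$ has at most $2^d$ solutions. For the last type it follows from the choice of $v_*$. Hence $Y^{\gamma_*}(0)$ lies in the closed span of (II).

By (F1), the signal $\hat\gamma_*$ is a limit of linear combinations of signals of two types. The first is $\varphi_n\hat\zeta$, with $\varphi_n$ oscillating by (W2). Its inverse Fourier transform is $U_{\varphi_n}\zeta$, which lies in $\CN$. The second is
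\[
\varphi_n\bigl(e^{\ii\vartheta}-e^{-\E_g\vartheta^2/2}(1+\ii\vartheta)\bigr).
\]
This lies in $\CQ$ by Lemma~\ref{lem:chaos}(c), so its inverse Fourier transform lies in $\CN$ by Lemma~\ref{lem:chaos}(b). We conclude that $\gamma_*\in\CN$.

\emph{The spatial limit.} By \eqref{eq:gauss} and \eqref{eq:pars}, $\gamma_*$ and the elements of $\Gamma$ converge jointly to centered stationary Gaussian fields. The limit $G$ of $\gamma_*$ has spectral density $\E[|Y^{\gamma_*}(0)|^2\mid\omega]=s$. It is uncorrelated with $(X^\gamma)_{\gamma\in\Gamma}$ by the choice of $v_*$, and hence independent of this family. By (H2) and (F2), the convergence holds jointly with all the earlier images. As $u=v_*+\gamma_*$, we obtain (H1) with rule (L3). Hypothesis (H2) holds with $\Gamma\cup\{\gamma_*\}$.
\end{proof}

\begin{lemma}[Masks]\label{lem:mask}
Instruction {\rm(P5)} preserves {\rm(H1)--(H4)}.
\end{lemma}

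\begin{proof}
Say that a signal $f$ \emph{has limit} $\Phi\in L^2(\sigma(\omega,Y,A))$ if $f(k_\omega)\Rightarrow\Phi$ jointly with the spectral variables of (H1), with uniformly integrable squares. By (F1) and (F2) this relation is linear, isometric and closed under limits. Since $\omega+[l]/n$ is again uniform, $f(\cdot+[l])$ has limit $\tau_l\Phi$.

Let the mask have level $j$ and shape $D$, and put $\Pi=F\mathbf 1_\CM F^{-1}$. It suffices to show that $\Pi\tilde a$ has limit $\Pi_j(D)\E[A^a(0)\mid\CB_j]$.

\emph{The boundary carries no mass.} Each Gaussian field that generates $\CB_j$ is either constant in $l_j$ or has absolutely continuous spectrum in $l_j$. Consider the polynomials in these fields, their conjugates and the characters of $\omega$. By Wick's formula, their spectral measures are absolutely continuous away from $0$. These polynomials are dense in $L^2(\CB_j)$ and $0\notin\partial D$. Hence $\Pi_j(\partial D)=0$.

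\emph{Reduction for $j\ge1$.} Let $l^*\in\GG$ have a coordinate vector in position $j-1$ and zeros elsewhere. Shifting $\tilde a$ by $[l^*]$ multiplies $a(m)$ by $\ee(-[l^*]\cdot m/n)$. On $\CM$ this factor is $1+O(n_j/n_{j-1})$. So for every fixed $K$ we have, as signals,
\[
\Pi\tilde a=\Pi\Bigl(\frac1K\sum_{i=1}^K\tilde a(\cdot+i[l^*])\Bigr).
\]
The average has limit $K^{-1}\sum_{i\le K}A^a(il^*)$. The shift $\tau_{l^*}$ fixes the generators of $\CB_j$. The other Gaussian fields are independent of $\CB_j$, and $\tau_{l^*}$ is mixing on them because their covariances vanish at infinity along $l^*$. By the mean ergodic theorem, the last average tends to $\E[A^a(0)\mid\CB_j]$ as $K\to\infty$.

Approximate this conditional expectation by a polynomial $\Phi$ as above. Let $f$ be the same polynomial in the $\ee(x\cdot k/n)$, the $\tilde w(k+[l])$ and their conjugates. By (W1), $f$ has limit $\Phi$. Since $\Pi$ and $\Pi_j(D)$ are contractions, it is enough to show that $\Pi f$ has limit $\Pi_j(D)\Phi$. Only random filters of level at least $j$ occur in $f$. Hence $f=\tilde c$ for a complex filter $c$ supported in a ball of radius $O(n_j)$ around $0$.

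If $j=0$, we simply take $f=\tilde a$, $c=a$ and $\Phi=A^a(0)$.

\emph{Conclusion.} Let $\nu_n=\sum_m\E|c(m)|^2\delta_{\rho_jm/n}$. This is a measure on $\TT^d$ if $j=0$, and on a fixed compact subset of $\RE^d$ otherwise. If the only nonzero component of $l$ is $l_j$, then
\[
\int\ee(-l_j\cdot t)\,\nu_n(dt)=\E\bigl[f(k_\omega+[l])\overline{f(k_\omega)}\bigr]\to\E\bigl[(\tau_l\Phi)\overline\Phi\bigr].
\]
So $\nu_n$ converges weakly to the spectral measure $\nu$ of $\Phi$, and $\nu(\partial D)=0$.

Let $\chi$ be a trigonometric polynomial, with integer frequencies if $j=0$ and rational ones otherwise. The transform of $\chi(\rho_jm/n)c(m)$ is a finite combination of shifts of $f$. It therefore has limit $\int\chi(t)\,\Pi_j(dt)\Phi$. Its squared distance from $\Pi f$ tends to $\int|\chi-\mathbf 1_D|^2d\nu$, because $\rho_j\CM/n\to D$ and $\nu(\partial D)=0$. Letting $\chi\to\mathbf 1_D$ in $L^2(\nu)$ completes the proof.
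\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
By induction, (H1) holds for the whole program. Let $\Psi$ be bounded and Lipschitz. The expectations of the two empirical averages converge by (H1). The averaged vectors are regular, by the argument used for patch maps in Proposition~\ref{prop:reg}. So the variances tend to zero, and the empirical laws converge weakly in probability. The moment bounds of Proposition~\ref{prop:reg} extend the convergence to continuous $\Psi$ of polynomial growth.

This holds for almost every realization of the weights along the subsequence of Lemma~\ref{lem:weights}. The limits do not depend on the subsequence, so the full sequence converges in probability.
\end{proof}

\subsection{Convergence of the training dynamics}\label{sec:training}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
(i) We write \eqref{eq:gd} as a program. The components of $\theta$ are stored as constant images. The data and the forward pass \eqref{eq:net} use (P1) and (P3). For one pair $\mu$, consider the total derivatives
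\[
\delta^{(\ell)}_c(x)=N\frac{\partial\CR_\mu}{\partial h^{(\ell)}_c(x)},\qquad
\varepsilon^{(\ell)}_c(x)=N\frac{\partial\CR_\mu}{\partial z^{(\ell)}_c(x)}.
\]
By Assumption~\ref{A:patch}, $\varepsilon^{(L+1)}$ is a patch map of the output and the target. Likewise, $\delta^{(\ell)}$ is a patch map of $\theta$, the pre-activations and $\varepsilon^{(\ell)},\dots,\varepsilon^{(L+1)}$. Centering is self-adjoint and commutes with convolution. Hence, for $\ell\le L$,
\[
\varepsilon^{(\ell)}_{c'}=\sum_c\bigl(a^{(\ell)}_{c,c'}\bigr)^\dagger*\delta^{(\ell+1)}_c,\qquad
\nabla_{a^{(\ell)}_{c,c'}}\CR_\mu=\mathbf 1_{\CM_\ell}\bigl(\delta^{(\ell+1)}_c\star z^{(\ell)}_{c'}\bigr).
\]
Finally, $\CR_\mu$ and $\nabla_\theta\CR_\mu$ are averages of patch maps. So $t$ steps of gradient descent form a program. The claim follows from Theorem~\ref{thm:master} and the identity $\sum_ma(m)a'(m)=N^{-1}\sum_k\tilde a(k)\overline{\tilde a'(k)}$. The laws of the weights enter the rules only through \eqref{eq:Xi}.

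(ii) Execute each instruction of the data, forward and backward passes for $\mu=0,\dots,P$ in turn. Let $\CB=\sigma(\omega,\Xi)$. We claim that at every stage:
\begin{itemize}
\item the families of spatial fields attached to the different $\mu$ are i.i.d., with a law that does not depend on $P$;
\item given $\CB$, the corresponding families of fields $Y^u$ are centered and i.i.d., with a law that does not depend on $P$;
\item the limits of $\theta$ and of the network filters are $\CB$-measurable and do not depend on $P$.
\end{itemize}
This is true initially. While it holds, the cross-spectral densities between different $\mu$ vanish. So in (L1) and (L3) the regression involves only images with the same $\mu$, and $\beta$ and $s$ depend neither on $\mu$ nor on $P$. The filters used in (L3) are $\CB$-measurable, and the new Gaussian terms are independent. These two rules therefore preserve the claim.

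Rule (L2) gives the same constant for each $\mu$. Each $\CM_\ell$ has a level $j\ge1$, so $\CB_j\subset\CB$. Rule (L5) then gives the same $\CB$-measurable filter gradient for each $\mu$. Averaging over $\mu=1,\dots,P$ changes nothing, and the claim is proved. In particular all the $\CR_\mu$ have the same limit, which does not depend on $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Write $Y_\mu=Y^{g_\mu}$. By (L3), the images $w*g_\mu$ and $w_**g_\mu$ have spectral limits $\Xi^wY_\mu$ and $\Xi^{w_*}Y_\mu$. Their spatial limits are independent i.i.d.\ standard Gaussian fields, independent of $X^{g_\mu}$. The backpropagated image $\delta_\mu$ is the pointwise function of these two images that defines $\xi$. Put $\Xi'=\alpha\Xi^w+\alpha_*\Xi^{w_*}$ and $s=\Var(\xi)-\alpha^2-\alpha_*^2$. Rule (L1) gives $Y^{\delta_\mu}=\Xi'Y_\mu+\sqrt s\,Z_\mu$. Before masking, the gradient thus has limit
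\[
\Xi'+\Bigl(q\,\Xi'+\frac{\sqrt s}P\sum_{\mu=1}^PZ_\mu\overline{Y_\mu}\Bigr),\qquad q=\frac1P\sum_{\mu=1}^P|Y_\mu|^2-1 .
\]
The mask fixes $\Xi'$. The bracket is centered given $(\omega,\Xi)$ and uncorrelated in $l$, with variance $\Var(\xi)/P$. At level $0$ the mask keeps the fraction $|D|=\lambda P$ of this variance. At the other levels it removes the bracket, and $\lambda=0$. The first two limits follow.

In the linear case $\Xi'=\Xi^w-\Xi^{w_*}$ and $s=0$. The case $\lambda=0$ is covered by Theorem~\ref{thm:train}(ii). At level $0$ the filter $a_1-w_*$ has limit
\[
A(0)=(1-\eta)\Xi'(0)-\eta\sum_{l\in\ZZ^d}\pi(l)q(l)\Xi'(l),\qquad\pi(l)=\int_D\ee(l\cdot t)\,dt .
\]
The test risk tends to $\frac12\E|A(0)|^2$, and the training risk to $\frac12\E[(1+q(0))|A(0)|^2]$. The $q(l)$ are i.i.d., centered and independent of $\Xi'$, with $\E q^2=1/P$ and $\E q^3=2/P^2$. Since $\E|\Xi'(0)|^2=2$ and $\pi(0)=\lambda P$, the gap tends to
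\[
-\tfrac12\E\bigl[q(0)|A(0)|^2\bigr]=2\eta(1-\eta)\lambda-2\eta^2\lambda^2.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Aiudi} R. Aiudi, R. Pacelli, P. Baglioni, A. Vezzani, R. Burioni and P. Rotondo, \emph{Local kernel renormalization as a mechanism for feature learning in overparametrized convolutional neural networks}, Nat. Commun. \textbf{16} (2025).

\bibitem{BDP} F. Bassetti and V. De Palma, \emph{Gaussian equivalence for CNN with non-Gaussian weights}, arXiv:2610.25928 (2026).

\bibitem{BGIPR} F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore and P. Rotondo, \emph{Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers}, J. Mach. Learn. Res. \textbf{26} (2025).

\bibitem{Bolt} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. \textbf{325} (2014), 333--366.

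\bibitem{Bor} A. Borovykh, \emph{A Gaussian process perspective on convolutional neural networks}, arXiv:1810.10798 (2018).

\bibitem{BM} P. Breuer and P. Major, \emph{Central limit theorems for non-linear functionals of Gaussian fields}, J. Multivariate Anal. \textbf{13} (1983), 425--441.

\bibitem{DGKZ} M. Daniels, C. Gerbelot, F. Krzakala and L. Zdeborov\'a, \emph{Multi-layer state evolution under random convolutional design}, arXiv:2205.13503 (2022).

\bibitem{Ding} X. Ding, X. Zhang, J. Han and G. Ding, \emph{Scaling up your kernels to $31\times31$: revisiting large kernel design in CNNs}, CVPR, 2022.

\bibitem{DLS} R. Dudeja, Y. M. Lu and S. Sen, \emph{Universality of approximate message passing with semirandom matrices}, Ann. Probab. \textbf{51} (2023), 1616--1683.

\bibitem{Fan} Z. Fan, \emph{Approximate message passing algorithms for rotationally invariant matrices}, Ann. Statist. \textbf{50} (2022), 197--224.

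\bibitem{FL} D. Freedman and D. Lane, \emph{The empirical distribution of Fourier coefficients}, Ann. Statist. \textbf{8} (1980), 1244--1251.

\bibitem{Fu} D. Y. Fu et al., \emph{Simple hardware-efficient long convolutions for sequence modeling}, ICML, 2023.

\bibitem{GRA} A. Garriga-Alonso, C. E. Rasmussen and L. Aitchison, \emph{Deep convolutional networks as shallow Gaussian processes}, ICLR, 2019.

\bibitem{GY} E. Golikov and G. Yang, \emph{Non-Gaussian tensor programs}, NeurIPS, 2022.

\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky and L. Pesenti, \emph{Universality of first-order methods on random and deterministic matrices}, arXiv:2604.11729 (2026).

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{MW} F. Mori and M. Weber, \emph{The role of locality and weight sharing in convolutional neural networks}, arXiv:2610.30118 (2026).

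\bibitem{Novak} R. Novak et al., \emph{Bayesian deep convolutional networks with many channels are Gaussian processes}, ICLR, 2019.

\bibitem{NP} D. Nualart and G. Peccati, \emph{Central limit theorems for sequences of multiple stochastic integrals}, Ann. Probab. \textbf{33} (2005), 177--193.

\bibitem{Pisier} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. \textbf{1206}, Springer, 1986, 167--241.

\bibitem{Ros} H. P. Rosenthal, \emph{On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables}, Israel J. Math. \textbf{8} (1970), 273--303.

\bibitem{Ridge} M. Sahraee-Ardakan, T. Mai, A. Rao, R. Rossi, S. Rangan and A. K. Fletcher, \emph{Asymptotics of ridge regression in convolutional models}, arXiv:2103.04557 (2021).

\bibitem{SV} A. Sen and B. Vir\'ag, \emph{The top eigenvalue of the random Toeplitz matrix and the sine kernel}, Ann. Probab. \textbf{41} (2013), 4050--4079.

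\bibitem{TV} T. Tao and V. Vu, \emph{Additive Combinatorics}, Cambridge University Press, 2006.

\bibitem{WZF} T. Wang, X. Zhong and Z. Fan, \emph{Universality of approximate message passing algorithms and tensor networks}, arXiv:2206.13037 (2022).

\bibitem{Yang3} G. Yang, \emph{Tensor programs III: neural matrix laws}, arXiv:2009.10685 (2020).

\bibitem{YL} G. Yang and E. Littwin, \emph{Tensor programs IVb: adaptive optimization in the infinite-width limit}, arXiv:2308.01814 (2023).

\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
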